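# The Time and Space of Pure Dynamic Programming for the k-Median Problem in a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how efficiently pure dynamic programming can compute the cost of a $k$-median in a directed or undirected tree with $n$ nodes, for $3\le k\le n/2$. A pure dynamic program is a sequence of additions and minimizations that may depend on the tree and on $k$, but not on the weights and lengths. It may load any integer combination of weight–length products in one step. We prove that such programs need $\Omega(kn^2)$ time in the worst case, which matches Tamir's upper bound. We also show that with $O(S)$ space, where $n\log n\le S\le nk$, their optimal worst-case time is $2^{\Theta(\log n+\log^2(nk/S))}$. In particular, for $k=n^{\Omega(1)}$ and fixed $\varepsilon>0$, no pure dynamic program runs in polynomial time and $(nk)^{1-\varepsilon}$ space.

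**Keywords:** Analysis of Algorithms, Dynamic Programming, k-Median Problem, Time–Space Tradeoffs, Tropical Circuits.

## 1 Introduction

Consider a tree with weighted nodes and with lengths on its edges. The $k$-median problem asks for $k$ nodes, called proxies, that minimize the weighted sum of the distances from the nodes to the proxies serving them. In the directed version, which models the placement of web caches, the root is a proxy and requests can only travel towards it.

Kariv and Hakimi [1] solved the undirected problem in $O(k^2n^2)$ time, and Tamir [2] reduced this to $O(kn^2)$. Vigneron et al. [3] found that memory was the practical bottleneck. They gave a dynamic program for directed trees that uses $O(nk)$ space instead of $O(n^2k)$, and takes $O(k^2n^2)$ time in the worst case. On a directed line $O(n)$ space suffices, since the table for $t$ proxies depends only on the table for $t-1$ proxies. One may hope that a better decomposition would achieve the same on trees.

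In this paper we show that no such decomposition exists. We work with pure dynamic programs, also known as tropical circuits [4,5]. These are the standard model for recurrences built from $\min$ and $+$, and they include the recurrences of [3]. We allow the program to be designed for one tree and one value of $k$, and we do not charge for precomputing partial costs.

Our contribution consists of three results on computing the optimal cost in this model. Each holds for both directed and undirected trees, for $3\le k\le n/2$.

- Whatever the space, the worst-case time is $\Omega(kn^2)$ (Theorem 3.1). Thus Tamir's bound is optimal.
- With space $S\ge n$, the worst-case time is $2^{\Omega(\log^2(nk/S))}$ once $nk/S$ exceeds a constant (Theorem 3.2).
- For $n\log n\le S\le nk$, space $O(S)$ and time $n^{O(1)}2^{O(\log^2(nk/S))}$ are attainable (Theorem 4.1).

So, among polynomial-time programs with at least linear space, the $O(nk)$ space bound can be improved by a factor $2^{\Theta(\sqrt{\log n})}$ and no more. For $k=\lfloor n/2\rfloor$ the input has only $O(n)$ numbers, yet space $n^{2-\varepsilon}$ forces time $n^{\Omega(\log n)}$. The hard trees are paths with pendant leaves.

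The lower bounds use no complexity assumption, but they do depend on the model. They do not cover algorithms that branch on the data, subtract table entries or use fractional coefficients. For fixed $k$, algorithms that branch on the data are indeed faster. Chrobak et al. [6] obtained $O(n\log^2n)$ time for $k=3$ in directed trees, and Benkoczi and Bhattacharya [7] obtained $O(n\log^{k+2}n)$ in undirected trees.

Cutting and pasting parse trees is a classical way to bound the size of tropical circuits [4]; see [8,9] for recent applications to graphs of small width. The usual argument has an independent variable for each elementary choice. Here all costs are derived from $O(n)$ numbers, and a program may exploit the resulting inequalities, such as the Monge property. Our main tool is an exchange lemma that holds despite these dependencies.

The recursive division of time into epochs comes from the tradeoffs of Beame et al. [10] for resolution; see also Beck [11] on monotone circuits. We count the stored values over all levels of the recursion together. Our algorithm adapts the block decomposition that Barnes et al. [12] used for directed connectivity. For that problem, Edmonds et al. [13] proved nearly matching lower bounds in a pebbling model.

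## 2 Notations and Preliminaries

Let $T$ be a tree with $n$ nodes and root $u_0$, and let $T_u$ be the subtree rooted at $u$. Each node $v$ has a weight $w(v)\ge0$. For $v\ne u_0$, the edge from $v$ to its parent has length $\ell(v)\ge0$. We write $d(v,s)$ for the length of the path between $v$ and $s$. Throughout, $3\le k\le n/2$ and logarithms are binary.

A *placement* is a set of $k$ nodes containing the root. In the directed problem the proxies form a placement, and each node is served by the first proxy on its path to the root. In the undirected problem any $k$ nodes may be proxies, and each node is served by a nearest one. Serving $v$ from $s$ costs $w(v)d(v,s)$. We fix either problem and denote its minimum total cost by $\mathrm{OPT}$.

A *form* is a linear combination, with integer coefficients, of the products $w(v)\ell(v')$. For forms, $A\le B$ means that the inequality holds for every coefficient. A *segment* is a nonempty upward path that avoids the root. To the segment $\sigma$ with lowest node $v$ and highest node $v'$ we associate the product $y_\sigma=w(v)\ell(v')$, and we write $A[\sigma]$ for its coefficient in $A$. A request from $v$ crosses the edge above $v'$ exactly when $\sigma$ has no proxy. Hence the directed cost of a placement $V$ is the form
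$$E(V)=\sum_{\sigma\cap V=\emptyset}y_\sigma .$$

### 2.1 Pure Dynamic Programs

A *pure dynamic program* for $(T,k)$, or *program* for short, is a fixed sequence of instructions
$$a\leftarrow \text{a form},\qquad a\leftarrow a'+a'',\qquad a\leftarrow\min(a',a''),$$
where $a,a',a''$ are registers holding real numbers. The last instruction must produce $\mathrm{OPT}$ for all nonnegative weights and lengths. By scaling and continuity, it is enough to require this for integer weights and lengths. The *time* is the number of instructions and the *space* is the number of registers.

We call the instructions *gates*, and those of the first kind *inputs*. The operands of a gate are the gates that last wrote the registers it reads.

A *parse tree* is a tree labelled by gates, whose root is labelled by the last gate. A node labelled by an addition has one child for each operand. A node labelled by a minimum has one child, for one of the operands. The leaves are labelled by inputs. The form of a node is the sum of the inputs at the leaves below it, and the form of the root is an *output form*.

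By distributivity, $\mathrm{OPT}$ is the minimum of the finitely many output forms. Moreover, exchanging two subtrees whose roots have the same label turns two parse trees into two parse trees.

**Lemma 2.1.** *Every program has the following properties.*

1. *$E(V)$ is an output form for every placement $V$.*
2. *Let $\Phi$ be an output form that involves only the products $y_\sigma$. For pairwise disjoint segments $\sigma_1,\dots,\sigma_p$,*
$$\Phi[\sigma_1]+\dots+\Phi[\sigma_p]\ge p+1-k. \tag{1}$$

*Proof:* Take each $\ell(v)$ close to $3^{\mathrm{depth}(v)}$. Every edge is then longer than the whole path above it, so the nearest proxy of $V$ to any node is its first proxy towards the root. Take the weights close to 1 on $V$, and positive but small enough elsewhere. Then $\mathrm{OPT}=E(V)$ on an open set of instances. Some output form therefore agrees with $E(V)$ on a set of positive measure, and the two polynomials are identical.

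For the second claim, fix $M>1$. If $\sigma_j$ has lowest node $v$ and highest node $v'$, set $\ell(v')=M^{\mathrm{depth}(v')}$ and $w(v)=1/\ell(v')$. Give the root weight 1, and set all other weights and lengths to 0.

Deleting the $p$ edges of positive length leaves $p+1$ components, each with one node of positive weight. The edges leaving a component downwards are longer than the edge leaving it upwards. Hence a component without a proxy contributes at least 1 to the cost, and $\mathrm{OPT}\ge p+1-k$.

In this instance $y_{\sigma_j}=1$ for all $j$. Any other segment with a nonzero product starts at the lowest node of some $\sigma_j$ and ends strictly above $\sigma_j$, so its product is at most $1/M$. The value of $\Phi$ is at least $\mathrm{OPT}$, and letting $M\to\infty$ gives (1). ∎

Negative coefficients can be removed by a shift; see [14] for the elimination of negative inputs from tropical circuits.

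**Lemma 2.2.** *A program with time $N$ and space $S$ can be turned into one with time at most $5N$ and space at most $S+2$ whose inputs have nonnegative coefficients.*

*Proof:* Let $M_g$ be the coefficientwise minimum of the forms of all parse trees rooted at gate $g$. The new program computes $g-M_g$ in place of $g$. Inputs become 0. Additions are unchanged, because $M_{g'+g''}=M_{g'}+M_{g''}$. If $g=\min(g',g'')$, we add the nonnegative forms $M_{g'}-M_g$ and $M_{g''}-M_g$ to the two new operands before minimizing. This takes five instructions and two scratch registers.

It remains to check that $M_g=0$ for the last gate. Setting one weight and one length to 1, and all others to 0, shows that output forms have nonnegative coefficients. The coefficient of $w(v)\ell(v')$ is 0 in $E(V)$ whenever $v\in V$. ∎

From now on, all inputs have nonnegative coefficients.

### 2.2 Exchanging Parts of Two Solutions

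The next lemma shows that when two solutions share a gate, they can trade proxies without increasing their combined cost.

**Lemma 2.3.** *Suppose that parse trees of $E(V)$ and $E(V')$ have nodes with the same label and with forms $A$ and $A'$. Write $E(V)=A+B$ and $E(V')=A'+B'$. Then there are placements $X,X'$ such that*
$$E(X)\le A+B',\qquad E(X')\le A'+B,\qquad X\cap X'=V\cap V',\qquad X\cup X'=V\cup V'.$$
*In particular, a segment that meets both $V$ and $V'$ meets both $X$ and $X'$.*

*Proof:* Both $\Phi=A+B'$ and $\Phi'=A'+B$ are output forms. They are nonnegative and add up to $E(V)+E(V')$, so (1) applies to them.

Apply (1) to the $n-1$ one-node segments. For each of the two forms, the coefficients of these segments add up to at least $n-k$. The two sums together equal $2(n-k)$, so each equals $n-k$.

Let $X$ consist of the root and the nodes $v$ with $\Phi[\{v\}]=0$. By (1), $|X|\le k$. Each of the other $n-|X|$ nodes has coefficient at least 1. Hence $|X|=k$, and those coefficients are exactly 1.

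If a segment $\sigma$ avoids $X$, apply (1) to $\sigma$ and the $k-1$ one-node segments in $X$. This gives $\Phi[\sigma]\ge1$, so $E(X)\le\Phi$. Define $X'$ from $\Phi'$ in the same way. Comparing the one-node coefficients of $\Phi+\Phi'$ gives the two set identities. The last claim follows from $E(X)+E(X')\le E(V)+E(V')$. ∎

### 2.3 A Family of Trees and Placements

Let $L,q,h$ be positive integers and let $m=qh$. Below the root we hang a path made of $L$ *layers*. Layer $i$ consists of nodes $s_{i,0},\dots,s_{i,m}$, from top to bottom, together with a pendant leaf at each of $s_{i,h-1},s_{i,2h-1},\dots,s_{i,(q-1)h-1}$. For $0\le a<m$, the number of leaves of the layer attached strictly above $s_{i,a}$ is
$$b(a)=\lfloor a/h\rfloor .$$
The remaining nodes of $T$ are *spare* children of the root.

Choose the most frequent value $K$ of $\sum_i b(z_i)$ over $z\in\{0,\dots,m-1\}^L$, and let $Z$ be the set of vectors attaining it. Then
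$$|Z|\ge m^L/(Lq). \tag{2}$$
For $z\in Z$, the placement $V_z$ contains the root and, in each layer $i$, the node $s_{i,z_i}$ and the $b(z_i)$ leaves attached above it. It also contains a fixed set of $k-1-L-K$ spare nodes.

Given $L\le k/2$, we take $q=\lfloor k/(2L)\rfloor$ and let $m$ be the largest multiple of $q$ not exceeding $n/(4L)$. The layers have at most $n/2$ nodes, and $1+L+K\le1+Lq\le k$. So there are enough spare nodes, and
$$q\ge k/(4L),\qquad m\ge n/(8L),\qquad m\ge q. \tag{3}$$

For $1\le i<L$, *gap $i$* of $z$ is the segment $\gamma_i(z)$ strictly between $s_{i,z_i}$ and $s_{i+1,z_{i+1}}$. It always contains $s_{i,m}$. It occurs in $E(V_{z'})$ if and only if $\gamma_i(z)\subseteq\gamma_i(z')$.

For each $z\in Z$, fix a parse tree of $E(V_z)$. Each gap of $z$ has coefficient 1, so it occurs in exactly one leaf of this parse tree. For a node $x$ of the parse tree, let $J(x)$ be the set of indices of the gaps that occur in its form.

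**Lemma 2.4.** *Let $x,x'$ be nodes with the same label in the parse trees of $z,z'\in Z$. The set $D=\{i: z_i\ne z'_i\}$ has a partition into $D^1$ and $D^0$ such that*
$$\sum_{i\in D^1}\bigl(b(z_i)-b(z'_i)\bigr)=0, \tag{4}$$
*and the following holds whenever $\{i,i+1\}$ meets $D$. If $i$ is in both $J(x)$ and $J(x')$, then $\{i,i+1\}$ meets $D^1$. If $i$ is in neither, then $\{i,i+1\}$ meets $D^0$.*

*Proof:* Apply Lemma 2.3 to $V=V_z$ and $V'=V_{z'}$. Consider a layer $i\in D$, say with $z_i<z'_i$. Its only node in $V\setminus V'$ is $s=s_{i,z_i}$. Let $s'$ be any node of this layer in $V'\setminus V$. The segment from $s'$ up to $s$ contains no other node of $V\cup V'$, and it must meet both $X$ and $X'$. So one of $s,s'$ belongs to $X$ and the other to $X'$.

It follows that in each layer one of $X,X'$ agrees with $V$ and the other with $V'$. Let $D^1$ be the set of layers of $D$ in which $X$ agrees with $V$, and let $D^0=D\setminus D^1$. Then $|X|=|V'|$ gives (4).

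Suppose that $i\in J(x)\cap J(x')$ and that $\{i,i+1\}$ misses $D^1$. Then $X'$ agrees with $V$ in both layers, so $\gamma_i(z)$ occurs in $A'+B$. It occurs in $A$, hence not in $B$. It therefore occurs in $A'\le E(V')$, which gives $\gamma_i(z)\subseteq\gamma_i(z')$. The same argument with $X$ gives the reverse inclusion. Thus $\{i,i+1\}$ misses $D$.

If $i$ is in neither set and $\{i,i+1\}$ misses $D^0$, then $X$ agrees with $V$ in both layers. Now $\gamma_i(z)$ occurs in $A+B'$ but not in $A$, hence in $B'\le E(V')$. We conclude as before. ∎

We next count the solutions that can share several gates. Let $x_1,\dots,x_p$ be nodes of the parse tree of $z$. The *pattern* of gap $i$ is the vector in $\{0,1\}^p$ whose $j$th entry is 1 when $i\in J(x_j)$. A layer $i$ with $1<i<L$ lies between gaps $i-1$ and $i$. It is a *boundary* if these gaps have different patterns. Otherwise it is *plain*, and it inherits their pattern.

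A *certificate* of $z$ records the labels of $x_1,\dots,x_p$, a set of layers $Y\subseteq\{2,\dots,L-1\}$, and the patterns of the gaps next to the layers of $Y$. We require that:

- (a) the patterns of the plain layers of $Y$, each extended by a final entry 1, are linearly independent;
- (b) if $i,i+1\in Y$, then $i-1,i+2\notin Y$, and in some coordinate the pattern of gap $i$ differs from the patterns of both gaps $i-1$ and $i+1$.

**Lemma 2.5.**

1. *A certificate in which $Y$ has $\alpha$ boundaries and $\beta$ plain layers belongs to at most $m^{L-\alpha}q^{-\beta}$ vectors of $Z$.*
2. *Fix an input and $\alpha$ gap indices. At most $m^{L-\alpha}$ vectors of $Z$ have a leaf $x$ that is labelled by this input and has all these indices in $J(x)$.*

*Proof:* Suppose that $z$ and $z'$ have the same certificate, agree outside $Y$, and agree modulo $h$ on the plain layers of $Y$. We show that $z=z'$, which gives the bound $m^{L-\alpha-\beta}h^\beta=m^{L-\alpha}q^{-\beta}$. We have $D\subseteq Y$. For each coordinate $j$, Lemma 2.4 gives a partition of $D$ into $D_j^1$ and $D_j^0$.

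Suppose that $i,i+1\in D$. Let $j$ be the coordinate given by (b), and let $e$ be the $j$th entry of the pattern of gap $i$. Since $i-1,i+2\notin D$, gaps $i-1$ and $i+1$ force both $i$ and $i+1$ into $D_j^{1-e}$. But gap $i$ forces one of them into $D_j^e$. Hence $D$ has no two consecutive layers.

Now let $i\in D_j^e$. Its neighbours are not in $D$, so gaps $i-1$ and $i$ both have $j$th entry $e$. Thus every layer of $D$ is plain, and it lies in $D_j^1$ exactly when its $j$th entry is 1.

Weight the extended pattern of each $i\in D$ by $b(z_i)-b(z'_i)$. The weighted patterns add up to zero, by (4) in the first $p$ coordinates and by the definition of $Z$ in the last. By (a), $b(z_i)=b(z'_i)$ for all $i\in D$. Since also $z_i\equiv z'_i\pmod h$, the set $D$ is empty.

For the second claim, let $z,z'$ be two such vectors and let $i$ be one of the indices. The input contains $\gamma_i(z)$ and is at most $E(V_{z'})$, so $\gamma_i(z)\subseteq\gamma_i(z')$. By symmetry the two gaps are equal, and $z_i=z'_i$. ∎

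## 3 The Lower Bounds

We begin with the running time.

**Theorem 3.1.** *For $3\le k\le n/2$ there is a tree with $n$ nodes on which every pure dynamic program requires $\Omega(kn^2)$ time.*

*Proof:* First let $k\ge200$, and take $L=100$. In the parse tree of $z\in Z$, choose a lowest node $x$ with $|J(x)|\ge40$. It is a leaf or an addition. If it is a leaf, record its label and four indices in $J(x)$.

Otherwise let $x_1,x_2$ be its children, with $|J(x_1)|\ge|J(x_2)|$. Then $|J(x_1)|\ge20$ and $J(x_2)\ne\emptyset$, and at least 21 of the 99 gaps lie outside $J(x)$. With respect to $(x_1,x_2,x)$, exactly the three patterns $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$ occur. So there are at least two boundaries. We record a certificate as follows.

If there are at least seven boundaries, let $Y$ consist of four pairwise nonconsecutive ones.

If there are at most six, exclude layer 1 and the layers within distance 1 of a boundary. At most 19 layers are excluded, so there remain a plain layer of pattern $(1,0,1)$ and one of pattern $(0,0,0)$. They are not consecutive, as consecutive plain layers have equal patterns. Let $Y$ consist of these two layers and any two boundaries. Condition (a) is clear. Condition (b) holds because each of the three patterns differs from both others in a single coordinate.

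By Lemma 2.5 and $m\ge q$, each record is shared by at most $m^{L-2}q^{-2}$ vectors. The label of $x$ determines the labels of its children up to order, and $L$ is constant. So a program with time $N$ has $O(N)$ possible records. By (2) and (3), $N=\Omega(m^2q)=\Omega(kn^2)$.

For $3\le k<200$ we may assume $n\ge8$. Use the same construction with $L=2$, $q=1$ and $m=\lfloor n/8\rfloor$; there are at least $k-3$ spare nodes. Order the $m^2$ vectors $z$ by the size of $\gamma_1(z)$. The matrix with entries $E(V_z)[\gamma_1(z')]$ is then triangular with unit diagonal, so the forms $E(V_z)$ are linearly independent. Each is a sum of inputs, so there are at least $m^2$ inputs. ∎

We now turn to space. Roughly, a useful table entry fixes one proxy position and one proxy count, so it serves a fraction about $1/(nk)$ of the solutions. We show that almost every solution must use many entries found in a few snapshots of the memory.

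**Theorem 3.2.** *There are constants $c>0$ and $R_0$ with the following property. Let $k\le n/2$, $S\ge n$ and $R=nk/S\ge R_0$. Then there is a tree with $n$ nodes on which every pure dynamic program with space at most $S$ requires time at least $2^{c\log^2R}$.*

*Proof:* Set
$$r=\lfloor(\log R)/20\rfloor,\qquad L=8^r+1,\qquad \theta=2^r,\qquad H=r^2 .$$
By the choice of $R_0$ we may assume that $r$ is large. Since $k\ge R\ge2^{20r}$, we have $L\le k/2$, and (3) gives
$$m\ge2^{16r},\qquad mq\ge SR/(32L^2). \tag{5}$$
By Lemma 2.2, it suffices to rule out a program with nonnegative inputs, space at most $3S$ and time at most $2^H$. Suppose that there is one.

*Exceptional solutions.* Call $z\in Z$ *exceptional* if its parse tree has a leaf $x$ with $|J(x)|\ge r+1$, or a node that by itself defines at least $2r+2$ boundaries. In the second case, $r+1$ pairwise nonconsecutive boundaries give a certificate. By Lemma 2.5 there are at most $2\cdot2^H(2L)^{r+1}m^{L-r-1}$ exceptional vectors. By (2) and (5), they form a fraction of $Z$ of at most
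$$2\cdot 2^H(2L)^{r+1}L\,m^{-r}\le2^{-12r^2+O(r)}. \tag{6}$$

*Snapshots.* Number the gates in the order of execution. Halve the interval $[1,2^H]$ recursively, down to single instants. A gate is *live* at the midpoint of an interval if it precedes the midpoint and is an operand of a gate after the midpoint. At most $3S$ gates are live at each midpoint.

For an instant $\tau$, let $\Lambda(\tau)$ be the set of gates that are live at the midpoint of one of the $H$ nontrivial intervals containing $\tau$. Then $|\Lambda(\tau)|\le3SH$.

We claim that if $z$ is not exceptional, there are an instant $\tau$ and nodes $x_1,\dots,x_{r+1}$ of its parse tree such that the labels of $x_1,\dots,x_r$ lie in $\Lambda(\tau)$ and
$$\bigl|J(x_j)\setminus\bigl(J(x_1)\cup\dots\cup J(x_{j-1})\bigr)\bigr|\ge\theta\qquad(1\le j\le r+1). \tag{7}$$

To prove the claim, call a node $x$ *big* if $|J(x)|\ge\theta$. The big nodes form a subtree containing the root. Assign each gap to the lowest big node whose form contains it. A *region* is a connected set of big nodes, and its *mass* is the number of gaps assigned to it. A region is *heavy* if its mass is at least $\theta$.

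We descend through the intervals, keeping a region whose labels all lie in the current interval. Initially it consists of all big nodes and has mass $8^r$. At each step, split the region by cutting the edges that join a label before the midpoint to one after it. Labels increase towards the root, so at most one of the resulting regions is in the second half. Every newly created top node has a label that is live at the midpoint.

The regions in the first half have pairwise incomparable tops. If there are at least $r+1$ of them, their tops are big and have disjoint gap sets. The claim then holds with any $\tau$ in the current interval.

Otherwise the split gives at most $r+1$ regions. Keep one of largest mass, move to its half of the interval, and set aside the other heavy regions. If $g$ regions are set aside, the old mass $\mu$ and the new mass $\mu'$ satisfy $\mu\le(g+1)\mu'+(r+1)\theta$. Hence
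$$\mu'\ge\mu/2^g-(r+1)\theta .$$

After $H$ steps the interval is a single instant $\tau$, and the region is a single node. This node is not a leaf, since $z$ is not exceptional. Its gaps come from at most two children that are not big, so its mass is less than $2\theta$. If at most $r$ regions had been set aside in total, its mass would be at least
$$8^r/2^r-H(r+1)\theta=\bigl(2^r-r^2(r+1)\bigr)\theta\ge2\theta .$$
So at least $r+1$ disjoint heavy regions were set aside.

Let $x_1,\dots,x_{r+1}$ be the tops of $r+1$ of them, with descendants listed before ancestors. Each has its label in $\Lambda(\tau)$ unless it is the root, which can only come last. The gaps assigned to the region of $x_j$ belong to $J(x_j)$. An earlier top lies outside this region and is not an ancestor of $x_j$, so its form contains none of these gaps. This proves (7) and the claim.

*Counting.* Let $z$ be a vector that is not exceptional, and take patterns with respect to $x_1,\dots,x_r$. There are fewer than $r(2r+2)$ boundaries. Exclude layer 1 and the layers within distance 1 of a boundary; fewer than $\theta$ layers are excluded. For each $j\le r+1$, we can therefore choose a remaining layer $i_j$ whose index lies in the $j$th set in (7).

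These layers are plain. The extended pattern of $i_j$ has entry 0 in all coordinates before $j$ and entry 1 in coordinate $j$. So the extended patterns are linearly independent. In particular they are distinct, and there is a boundary between any two of the chosen layers. List the chosen layers from top to bottom, and add one boundary between each two neighbours. The resulting set $Y$ has $r+1$ plain layers and $r$ boundaries, no two of them consecutive. It defines a certificate of $z$.

Such a certificate is specified by $\tau$, by $r$ gates of $\Lambda(\tau)$, by $Y$, and by $2(2r+1)$ patterns. So there are at most
$$2^H(3SH)^rL^{2r+1}2^{2r(2r+1)}$$
of them. By Lemma 2.5, (2) and (5), each belongs to a fraction of $Z$ of at most
$$L(mq)^{-r}\le L\bigl(32L^2/(SR)\bigr)^r .$$
Hence the vectors that are not exceptional form a fraction of at most
$$2^{17r^2+O(r\log r)}R^{-r}\le2^{-3r^2+O(r\log r)}. \tag{8}$$
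For large $r$, the fractions (6) and (8) add up to less than 1, a contradiction. ∎

## 4 The Algorithm

We now give programs that match these bounds. First make $T$ binary by inserting at most $n$ nodes of weight 0, each joined to an original node by a path of length 0. A proxy at a new node can be moved to that original node, so $\mathrm{OPT}$ is unchanged. Let $c(v,s)=w(v)d(v,s)$. In the directed problem, let $c(v,s)=\infty$ unless $s$ is on the path from $v$ to the root.

An *assignment* gives each node $v$ a server $f(v)$. For each node $u$ with parent $v$, we require that either $f(u)=f(v)$, or else $f(u)\in T_u$ and $f(v)\notin T_u$. In the second case the edge is *cut*. An assignment with fewer than $k$ cut edges uses at most $k$ servers. Conversely, a shortest-path forest rooted at $k$ proxies gives such an assignment. So $\mathrm{OPT}$ is the least cost of an assignment with fewer than $k$ cut edges.

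Let $F_v(s,t)$ be the least cost of an assignment to the nodes of $T_v$ with $f(v)=s$ and $t<k$ cut edges. If $v$ has children $u_1,u_2$, then
$$F_v(s,t)=c(v,s)+\min_{t_1+t_2=t}\{G_{u_1}(s,t_1)+G_{u_2}(s,t_2)\}, \tag{9}$$
where
$$G_u(s,t)=\begin{cases}F_u(s,t)&\text{if } s\in T_u,\\ \min\{F_u(s,t),\ \min_{s'\in T_u}F_u(s',t-1)\}&\text{if } s\notin T_u.\end{cases} \tag{10}$$
Terms for missing children are omitted. Which entries are infinite does not depend on the weights or lengths, so the program simply skips them.

Only the entries with $t<\min(k,|T_v|)$ are needed. For any binary tree with $O(n)$ nodes, the sum of $\min(k,|T_{u_1}|)\min(k,|T_{u_2}|)$ over all pairs of siblings is $O(nk)$ [2]. Hence (9) and (10) form a pure dynamic program with time $O(kn^2)$, matching Theorem 3.1.

To save space, divide the nodes into $Q\le n$ *classes* of size $O(n/Q)$. The *block* $U$ of a table is its restriction to servers in the class $U$, and has $O(nk/Q)$ entries. A *piece* is either a subtree $T_v$ or a set $T_v\setminus T_u$ with $u\in T_v$. In the second case we call $u$ the *hole*.

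The procedure $\mathrm{Block}$ receives a piece and a class $U$, and returns block $U$ of the table at $v$. If the piece has a hole, the procedure also receives a class $U'$ and a block $U'$ for the table at $u$. All other entries of that table are treated as infinite.

**Block**

L1: If the piece has at most $n/Q$ nodes, evaluate (9) and (10) using only servers in $U$, in $U'$ or in the piece, and return block $U$.

L2: Choose the lowest node $x$ whose subtree contains more than half of the piece. If there is a hole, choose $x$ among its proper ancestors.

L3: For each triple of classes $(U_0,U_1,U_2)$ do

L4: $\quad$ Compute blocks $U_1$ and $U_2$ at the children of $x$, by recursive calls on the pieces below $x$.

L5: $\quad$ From these two blocks alone, compute block $U_0$ at $x$ using (9) and (10).

L6: $\quad$ Pass this block to a recursive call on $T_v\setminus T_x$ with class $U$.

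L7: Return the entrywise minimum of the results of L6, maintained as the loop runs.

In L4, the given block $U'$ is passed to the piece that has the original hole. An empty piece returns the block it receives if $U=U'$, and an infinite block otherwise. We obtain $\mathrm{OPT}$ by calling $\mathrm{Block}$ on $T$ for each class in turn and keeping the least entry.

**Theorem 4.1.** *For every tree with $n$ nodes and every $S$ with $n\log n\le S\le nk$, there is a pure dynamic program with space $O(S)$ and time $n^{O(1)}2^{O(\log^2(nk/S))}$.*

*Proof:* We first check correctness. Suppose that a node of a piece has a server $s$ outside the piece. The endpoints of a cut edge have their servers on their own sides, so no edge on the way from this node towards $s$ is cut. Hence $s$ is the server of $v$ or of the hole, which justifies L1. The loop L3–L6 divides the assignments according to the classes of the servers of $x$ and its children. It therefore returns their overall minimum.

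We next bound the time. A piece without a hole splits into pieces of at most half its size. A piece with a hole splits into two pieces of at most half its size and possibly a smaller piece without a hole. So the size halves every two levels, and the recursion has depth $O(\log Q)$. Each call makes at most $3Q^3$ recursive calls and does $n^{O(1)}$ other work. The total time is $n^{O(1)}2^{O(\log^2Q)}$.

As for the space, each level of the recursion keeps $O(1)$ blocks. In L1 we evaluate the larger subtree of each node first, so that only $O(\log n)$ tables of size $O(nk/Q)$ are kept. The total space is $O((nk/Q)\log n)$.

Take $Q=\lceil(nk/S)\log n\rceil\le k$. The space is then $O(S)$, and $\log^2Q=O(\log^2(nk/S)+\log n)$. ∎

Theorems 3.1, 3.2 and 4.1 together determine the tradeoff.

**Corollary 4.2.** *Let $3\le k\le n/2$ and $n\log n\le S\le nk$. Among pure dynamic programs with space $O(S)$, the optimal worst-case time for computing the $k$-median cost of a directed or undirected tree with $n$ nodes is*
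$$2^{\Theta(\log n+\log^2(nk/S))}.$$

## References

[1] O. Kariv and S. L. Hakimi. An algorithmic approach to network location problems. II: The p-medians. *SIAM J. Appl. Math.* 37 (1979), 539–560.

[2] A. Tamir. An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs. *Oper. Res. Lett.* 19 (1996), 59–64.

[3] A. Vigneron, L. Gao, M. J. Golin, G. F. Italiano and B. Li. An algorithm for finding a k-median in a directed tree. *Inform. Process. Lett.* 74 (2000), 81–88.

[4] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29 (1982), 874–897.

[5] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming.* Springer, 2023.

[6] M. Chrobak, L. L. Larmore and W. Rytter. The k-median problem for directed trees. *Proc. MFCS*, 2001.

[7] R. Benkoczi and B. Bhattacharya. A new template for solving p-median problems for trees in sub-quadratic time. *Proc. ESA*, 2005.

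[8] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901, 2021.

[9] K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

[10] P. Beame, C. Beck and R. Impagliazzo. Time-space tradeoffs in resolution: superpolynomial lower bounds for superlinear space. *Proc. STOC*, 2012.

[11] C. Beck. Time, space and monotone circuits. Lecture, Institute for Advanced Study, September 2014.

[12] G. Barnes, J. F. Buss, W. L. Ruzzo and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.* 27 (1998), 1273–1282.

[13] J. Edmonds, C. K. Poon and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28 (1999), 2257–2284.

[14] S. Jukna, H. Seiwert and I. Sergeev. Reciprocal inputs in arithmetic and tropical circuits. *Electronic Colloquium on Computational Complexity*, 2020.
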